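\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Csp}{CSP}
\newcommand{\mA}{\mathbb A}
\newcommand{\mB}{\mathbb B}
\newcommand{\mC}{\mathbb C}
\newcommand{\mT}{\mathbb T}
\newcommand{\scrD}{\mathscr D}
\newcommand{\Projs}{\mathscr P}

\title{A Short Proof of the Dichotomy for Reducts of Unary Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bodirsky and Mottet proved that the constraint satisfaction problem of a finite-signature first-order reduct of a unary structure is in P if its model-complete core has a pseudo-Siggers polymorphism, and is NP-complete otherwise. We give a short proof of this theorem and of the accompanying algebraic dichotomy. Like the original, it takes the finite-domain case as given. Beyond that, it uses only the pigeonhole principle and textbook facts about $\omega$-categorical structures. For tractability, we lift a cyclic operation from the orbits of elements to a polymorphism with the smallest possible kernel, which is automatically canonical. For hardness, we label the binary polymorphisms by $0$ and $1$ and read off a reduction from 1-in-3-SAT.
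\end{abstract}

\maketitle

\section{Introduction}

The \emph{constraint satisfaction problem} $\Csp(\mA)$ of a structure $\mA$ with finite relational signature asks whether a given conjunction of atomic formulas has a solution in $\mA$. For finite $\mA$, Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk} showed that this problem is in P or NP-complete. Bodirsky and Pinsker conjectured an extension to a large class of infinite structures (see~\cite{BPP}). A basic test case consists of the \emph{reducts of unary structures}. These are the structures whose relations are first-order definable in $(A;U_1,\dots,U_n)$, for some subsets $U_1,\dots,U_n$ of the domain $A$. They include all finite structures, as well as all structures definable from equality alone. Passing to a countable elementary substructure does not change the CSP, so we take all structures to be countable.

The purpose of this paper is to give a short proof of the following theorem of Bodirsky and Mottet~\cite[Theorems 1.1 and 6.1]{BM}. The terminology is recalled in Section~\ref{sect:notation}.

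\begin{thm}\label{thm:main}
Let $\mA$ be a reduct of a unary structure, with finite signature, and let $\mB$ be its model-complete core. If $\mB$ has a pseudo-Siggers polymorphism, then $\Csp(\mA)$ is in P. If it has none, then $\Csp(\mA)$ is NP-complete.
\end{thm}

The same argument yields their algebraic dichotomy \cite[Theorem 1.2 and Corollary 6.9]{BM}, for which the signature may be infinite.

\begin{thm}\label{thm:algebra}
Let $\mB$ be the model-complete core of a reduct of a unary structure. The following are equivalent.
\begin{enumerate}
\item There is no finite tuple $\bar c$ of elements such that $\Pol(\mB,\bar c)$ has a continuous clone homomorphism to the clone of projections.
\item $\mB$ has a pseudo-cyclic polymorphism.
\item $\mB$ has a pseudo-Siggers polymorphism.
\end{enumerate}
The operations in (2) and (3) can be chosen to be canonical polymorphisms of an expansion of $\mB$ by finitely many constants.
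\end{thm}

We keep the overall plan of~\cite{BM}. After naming constants, the automorphism group is a product of symmetric groups, whose orbits we call \emph{blocks}. The complexity is then read off from a finite clone acting on the blocks. Each of the three long steps in that plan is replaced by a short argument.
\begin{enumerate}
\item \emph{Tractability} (Section~\ref{sect:tractable}, in place of \cite[Theorem 6.3 and Propositions 6.4--6.6]{BM}). Unless some choice of constants leads to hardness, disequalities that can be satisfied separately can be satisfied together, once the block of each variable is fixed. So among the polymorphisms that induce a given cyclic operation on the blocks, one has a smallest kernel. Being unique, this kernel has all the symmetries that are needed.
\item \emph{Hardness} (Section~\ref{sect:hard}, in place of \cite[Section 5]{BM}). We label the binary polymorphisms by $0$ and $1$, and check that every polymorphism acts on the labels as a projection. This gives a gadget reduction and a clone homomorphism at the same time.
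\item \emph{Naming constants} (Section~\ref{sect:unary}, in place of \cite[Lemma 6.7 and Proposition 6.8]{BM}). The blocks are found by asking which transpositions are automorphisms.
\end{enumerate}
Several substantial tools of the original proof become unnecessary: the pseudo-Siggers theorem of Barto and Pinsker~\cite{BP}, the classification of equality constraints~\cite{BK}, extreme amenability and ordered expansions, and the topological Birkhoff theorem. No result of~\cite{BM} is assumed. The facts that we do assume are listed in Section~\ref{sect:notation}. The finite-domain dichotomy is among them, and is itself a special case of Theorem~\ref{thm:main}.

The closest later work that we know of is the theory of smooth approximations of Mottet and Pinsker~\cite{MP}, which gives a common framework for such dichotomies. Mottet, Nagy, Pinsker, and Wrona~\cite{MNPW} apply it to characterise bounded width for reducts of unary structures. Their argument uses a loop lemma, and takes from~\cite{BM} both the treatment of cores and a part of the proof of Proposition~6.6. Our proof needs neither loop lemmas nor approximations.

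Several of our ingredients are borrowed. Section~\ref{sect:finite} reproves the special case that we need of the reduction in~\cite[Theorem 3.1]{BM}. Lemma~\ref{lem:behaviour} is the most elementary case of canonisation~\cite{BPT}. Moving different blocks independently, as in Section~\ref{sect:hard}, is the idea behind the mashups of~\cite{BM}, and Bodirsky and Bodor~\cite{BB-UIP} also reduce the extension problem for clone homomorphisms to a condition on binary operations. The link between independent disequalities and injective polymorphisms is well known~\cite{BK,Book}. The transposition argument is folklore; see~\cite{BB-growth} for a study of the groups involved. What appears to be new is the use of constants to prove independence, the derivation of canonicity from the smallest kernel, and the composition rule of Lemma~\ref{lem:composition}.

\section{Notation}\label{sect:notation}

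\subsection{Structures and Clones}
Structures are relational, and finite structures count as $\omega$-categorical. An expansion $(\mA,\bar c)$ \emph{by constants} adds finitely many (possibly no) singleton unary relations. A \emph{pp-formula} is an existentially quantified conjunction of atomic formulas. A \emph{polymorphism} of $\mA$ is a homomorphism $\mA^k\to\mA$, and the polymorphisms form the clone $\Pol(\mA)$. Operations are applied to tuples componentwise. The \emph{kernel} of a map is the set of pairs that it identifies. A \emph{clone homomorphism} preserves arities, projections, and composition. Continuity refers to pointwise convergence, and $\Projs$ is the clone of projections on $\{0,1\}$.

The \emph{cyclic} identity (for $k\geq2$) and the \emph{Siggers} identity are
\[ f(x_1,\dots,x_k)=f(x_2,\dots,x_k,x_1)\qquad\text{and}\qquad f(x,y,x,z,y,z)=f(y,x,z,x,z,y).\]
No projection in $\Projs$ satisfies either of them. A polymorphism is \emph{pseudo-cyclic} or \emph{pseudo-Siggers} if it satisfies the respective identity after some endomorphisms $e_1$ and $e_2$ are applied to the two sides. An $\omega$-categorical structure is a \emph{model-complete core} if each of its endomorphisms agrees on each finite set with an automorphism.

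We use three standard facts about an $\omega$-categorical structure $\mA$; see also~\cite{Book}.
\begin{itemize}
\item[(F1)] A nonempty relation is pp-definable in $\mA$ if and only if $\Pol(\mA)$ preserves it~\cite{BN}.
\item[(F2)] (Compactness.) A set of first-order formulas in countably many variables is satisfiable in $\mA$ if all its finite subsets are~\cite{Hodges}.
\item[(F3)] $\mA$ is homomorphically equivalent to an $\omega$-categorical model-complete core $\mB$, which is unique up to isomorphism. If the signature is finite, then $\Csp(\mA)=\Csp(\mB)$ is polynomial-time equivalent to $\Csp(\mB,\bar c)$ for every $\bar c$~\cite{Cores}.
\end{itemize}
The $k$-ary polymorphisms are the solutions of a set of atomic formulas with variable set $A^k$, so (F2) can be used to construct polymorphisms. We also use the pigeonhole principle in product form~\cite{GRS}.
\begin{itemize}
\item[(F4)] For all $k,r,m$ there is an $N$ such that every $r$-colouring of $\{1,\dots,N\}^k$ is constant on some product of $k$ sets of size $m$.
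\end{itemize}

\subsection{Finite Domains}
A \emph{trivial factor} of a clone $\scrD$ consists of a set $S$ preserved by $\scrD$ and a surjection $\chi\colon S\to\{0,1\}$ such that for every $d\in\scrD$ there is an index $\ell$ with
\[\chi(d(x_1,\dots,x_k))=\chi(x_\ell)\qquad\text{for all }x_1,\dots,x_k\in S.\]
A clone that contains a cyclic operation has no trivial factor. An operation $d$ is \emph{idempotent} if $d(x,\dots,x)=x$ for all $x$.

\begin{thm}[\cite{BJ,Cyclic,Siggers}]\label{thm:finite}
If a clone of idempotent operations on a finite set has no trivial factor, then it contains a cyclic operation and a Siggers operation.
\end{thm}

\begin{thm}[\cite{Bulatov,Zhuk}]\label{thm:BZ}
If a finite structure with finite signature has an idempotent cyclic polymorphism, then its CSP is in P.
\end{thm}

Our source of hardness is 1-in-3-SAT, the CSP of the relation $\{(1,0,0),(0,1,0),(0,0,1)\}$ on $\{0,1\}$, which is NP-complete~\cite{Schaefer}.

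\subsection{Tame Structures}
Adapting a term from~\cite{BM}, we call $\mA$ \emph{tame} if $A$ is partitioned into finitely many \emph{blocks}, each a singleton or infinite, such that the endomorphisms of $\mA$ are exactly the injections that map every block into itself. We write $[a]$ for the block of $a$. An expansion of a tame structure by constants is again tame, with each constant forming a block of its own.

\emph{From here until the end of Section~\ref{sect:hard}, the structure $\mA$ is tame.} The group $G=\Aut(\mA)$ is then the product of the symmetric groups of the blocks. Two tuples lie in the same $G$-orbit if and only if their corresponding entries lie in the same blocks and satisfy the same equalities. In particular, $\mA$ is $\omega$-categorical. Every polymorphism $f$ preserves every orbit of tuples, because $x\mapsto f(\alpha_1x,\dots,\alpha_kx)$ is an endomorphism for all $\alpha_1,\dots,\alpha_k\in G$. By (F1), each block is pp-definable, and so is the relation $\neq$ on each infinite block.

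A polymorphism $f$ \emph{induces} an operation $d$ on the set of blocks if $f(a_1,\dots,a_k)\in d([a_1],\dots,[a_k])$ for all $a_1,\dots,a_k\in A$. The operations induced by polymorphisms are idempotent, and they form the \emph{block clone} $\scrD(\mA)$. A polymorphism $f$ is \emph{canonical} if, for tuples $t_1,\dots,t_k$ of any common length, the orbit of $f(t_1,\dots,t_k)$ depends only on the orbits of $t_1,\dots,t_k$. In this case $f$ acts on the finite set of orbits of pairs as an idempotent operation, which we denote by $f^\sharp$.

\section{A Finite Template}\label{sect:finite}

\begin{prop}\label{prop:reduction}
Suppose that the tame structure $\mA$ has finite signature. Then $\Csp(\mA)$ is in NP. If $\mA$ has a canonical polymorphism $f$ such that $f^\sharp$ is cyclic, then $\Csp(\mA)$ is in P.
\end{prop}
\begin{proof}
We may assume that equality and $A^3$ are relations of $\mA$. For $t\in A^r$, let $t^\sharp$ be the $r\times r$ array of the orbits of the pairs $(t_i,t_j)$. Let $\mT$ be the finite structure on the orbits of pairs that has a relation $R^\sharp=\{t^\sharp\mid t\in R\}$ for each relation $R$ of $\mA$. If $f$ is canonical, then $f^\sharp(t_1^\sharp,\dots,t_k^\sharp)=f(t_1,\dots,t_k)^\sharp$ for all $t_1,\dots,t_k\in R$, so $f^\sharp\in\Pol(\mT)$. By Theorem~\ref{thm:BZ}, both claims follow once we reduce $\Csp(\mA)$ to $\Csp(\mT)$ in polynomial time.

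Given an instance with variable set $X$, first impose the vacuous constraint $A^3$ on every triple in $X^3$. The new instance has variable set $X^2$. For each constraint $R(x_1,\dots,x_r)$, it imposes $R^\sharp$ on the array $((x_i,x_j))_{i,j}$. A solution of the old instance gives a solution of the new one by taking orbits of pairs.

Conversely, let $h$ solve the new instance, and write $x\approx y$ if the pairs in $h(x,y)$ have equal entries. On any three variables, $h$ describes an actual triple of elements of $A$. Hence there are blocks $U_x$ with $h(x,y)\subseteq U_x\times U_y$, and $\approx$ is an equivalence relation. Moreover, equivalent variables have the same block, and variables with the same singleton block are equivalent. So there is a map $\sigma\colon X\to A$ with kernel $\approx$ and $\sigma(x)\in U_x$ for all $x$. It satisfies $(\sigma(x),\sigma(y))\in h(x,y)$ for all $x,y$. For each constraint $R(\bar x)$ we thus have $\sigma(\bar x)^\sharp=t^\sharp$ for some $t\in R$. Then $\sigma(\bar x)$ lies in the orbit of $t$, and therefore in $R$.
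\end{proof}

\section{A Tractability Condition}\label{sect:tractable}

Throughout this section we assume the following.
\begin{equation}\tag{$*$}
\text{For every finite tuple $\bar c$, the block clone $\scrD(\mA,\bar c)$ has no trivial factor.}
\end{equation}
By Theorem~\ref{thm:finite}, each of these clones contains a cyclic operation and a Siggers operation.

\subsection{Independence of Disequalities}

\begin{lem}\label{lem:small}
No subset of size two or three of an infinite block $U$ is pp-definable with parameters.
\end{lem}
\begin{proof}
Suppose that a three-element set $\{a,b,c\}\subseteq U$ is so definable. Expand $\mA$ by $a,b,c$ and the parameters, and let $s$ be a polymorphism of the expansion that induces a Siggers operation on its blocks. The elements $s(a,b,a,c,b,c)$ and $s(b,a,c,a,c,b)$ lie in $\{a,b,c\}$ and in the same block of the expansion, so they are equal. But their arguments differ in every position, and $s$ preserves $\neq$ on $U$, a contradiction.

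Now suppose that a pp-formula $\phi(x,a,b)$, possibly with further parameters different from $a$ and $b$, defines the two-element set $\{a,b\}\subseteq U$. Pick $c\in U$ different from $a$, $b$, and those parameters. By symmetry, $\phi(x,a,c)$ defines $\{a,c\}$ and $\phi(x,b,c)$ defines $\{b,c\}$. So $\exists y\,(\phi(y,a,b)\wedge\phi(x,y,c))$ defines $\{a,b,c\}$, which we have just excluded.
\end{proof}

\begin{lem}\label{lem:two}
Let $U,V$ be infinite blocks, possibly equal, and let $R\subseteq U^2\times V^2$ be pp-definable. If $R$ contains a tuple $(x,y,z,w)$ with $x\neq y$ and a tuple with $z\neq w$, then it contains a tuple with both properties.
\end{lem}
\begin{proof}
Suppose instead that $R(x,y,z,w)$ implies $x=y\vee z=w$. We claim that $R$ contains a tuple $(a,a',b,b)$ with $a,a',b$ distinct. Swapping the first two coordinates of $R$, or the last two, affects neither the assumptions nor the claim. So if the given tuple with $x\neq y$ is not of the claimed form, we may assume that it is $(a,b,b,b)$ with $a\neq b$, and then $U=V$. We may also assume that the given tuple with $z\neq w$ has $x=y\neq z$. An automorphism moves it to a tuple of the form $(a,a,b,w)$. Now $\{y\mid\exists w\,R(a,y,b,w)\}$ contains $a$ and $b$, so by Lemma~\ref{lem:small} it contains a third element $a'$. The witness $w$ for $a'$ must equal $b$, which proves the claim.

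Symmetrically, $R$ contains a tuple $(a,a,b,b')$ with $a,b,b'$ distinct. Being $G$-invariant, $R$ contains all tuples of these two forms in $U^2\times V^2$. Choose four distinct elements $a,a'\in U$ and $b,b'\in V$, and consider
\[\exists w\,\big(R(a,y,b,w)\wedge R(a',y,b',w)\big).\]
This holds for $y=a$ with $w=b'$, and for $y=a'$ with $w=b$. Any other $y$ would force both $w=b$ and $w=b'$. So the formula defines $\{a,a'\}$, contrary to Lemma~\ref{lem:small}.
\end{proof}

\begin{prop}\label{prop:kernel}
Let $\Phi$ be a satisfiable set of pp-formulas in countably many variables which contains, for each variable $x$, a formula saying that $x$ lies in a specified block. Then $\Phi$ has a solution whose kernel is the intersection of the kernels of all solutions.
\end{prop}
\begin{proof}
We must satisfy $\Phi$ together with every disequality $x\neq y$ that holds in some solution. Those between variables in different blocks hold automatically. Each of the others concerns a single infinite block, and so is expressed by a pp-formula. By compactness it suffices to show the following, for finitely many such disequalities $\delta_1,\dots,\delta_r$ and a pp-formula $\phi$ that specifies the blocks of their variables: if each $\phi\wedge\delta_i$ is satisfiable, then so is $\phi\wedge\delta_1\wedge\dots\wedge\delta_r$.

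For $i>1$, apply Lemma~\ref{lem:two} to the quadruples of values that the solutions of $\phi$ give to the variables of $\delta_1$ and $\delta_i$. It shows that $(\phi\wedge\delta_1)\wedge\delta_i$ is satisfiable. Now replace $\phi$ by $\phi\wedge\delta_1$ and use induction on $r$.
\end{proof}

\subsection{Polymorphisms with Smallest Kernel}

\begin{thm}\label{thm:canonical}
If the tame structure $\mA$ satisfies $(*)$, then it has a canonical polymorphism $f$ such that $f^\sharp$ is cyclic.
\end{thm}
\begin{proof}
Let $d\in\scrD(\mA)$ be cyclic, of arity $k$, and let $F\neq\emptyset$ be the set of polymorphisms that induce $d$. Then $F$ is the solution set of a set $\Phi$ as in Proposition~\ref{prop:kernel}, with variable set $A^k$. So there is an $f\in F$ with $\ker f=\bigcap_{g\in F}\ker g$.

Let $\gamma\colon A^k\to A^k$ be either a map $(x_1,\dots,x_k)\mapsto(\alpha_1x_1,\dots,\alpha_kx_k)$ with $\alpha_i\in G$, or the cyclic shift. In both cases $g\mapsto g\circ\gamma$ permutes $F$. Hence $f\circ\gamma$ induces $d$, and
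\[\ker(f\circ\gamma)=\bigcap_{g\in F}\ker(g\circ\gamma)=\ker f.\]
Since orbits are determined by blocks and equalities, $f$ and $f\circ\gamma$ send any finite list of points of $A^k$ to tuples in the same orbit. For the maps $\gamma$ of the first kind, this says that $f$ is canonical. For the shift, it says that $f^\sharp$ is cyclic.
\end{proof}

\begin{cor}\label{cor:pseudo}
If the tame structure $\mA$ satisfies $(*)$, then it has a canonical pseudo-cyclic polymorphism and a canonical pseudo-Siggers polymorphism.
\end{cor}
\begin{proof}
The operations $f^\sharp$, for canonical $f$, form a clone of idempotent operations on a finite set. It contains a cyclic operation, and hence a Siggers operation by Theorem~\ref{thm:finite}. It remains to show that if $p,q$ are canonical with $p^\sharp=q^\sharp$, then $e_1p=e_2q$ for some endomorphisms $e_1,e_2$. Such $p$ and $q$ have the same kernel, and $[p(\bar a)]=[q(\bar a)]$ for all $\bar a$. Choose $e_1$ so that its image omits infinitely many elements of each infinite block. Then $q(\bar a)\mapsto e_1p(\bar a)$ is a well-defined partial injection that respects the blocks, and there is room to extend it to an endomorphism $e_2$.
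\end{proof}

\section{Constructing Clone Homomorphisms}\label{sect:hard}

The aim of this section is the following theorem, which covers the case that $(*)$ fails.

\begin{thm}\label{thm:hard}
If $\mA$ is tame and $\scrD(\mA)$ has a trivial factor, then $\Pol(\mA)$ has a continuous clone homomorphism to $\Projs$. If moreover the signature is finite, then $\Csp(\mA)$ is NP-hard.
\end{thm}

We first relate arbitrary polymorphisms to the block clone.

\begin{lem}\label{lem:behaviour}
For every $k$-ary $f\in\Pol(\mA)$ there is a $d\in\scrD(\mA)$, called a \emph{behaviour} of $f$, such that for every finite $X\subseteq A$ there are $\alpha_1,\dots,\alpha_k\in G$ with
\[f(\alpha_1x_1,\dots,\alpha_kx_k)\in d([x_1],\dots,[x_k])\qquad\text{for all }x_1,\dots,x_k\in X.\]
\end{lem}
\begin{proof}
Enumerate each block $U$ as $U(1),U(2),\dots$, without repetitions if $U$ is infinite and as a constant sequence otherwise. Colour each tuple $(n_1,\dots,n_k)$ of positive integers by the operation
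\[(U_1,\dots,U_k)\mapsto\big[f(U_1(n_1),\dots,U_k(n_k))\big]\]
on the set of blocks. There are finitely many colours, so by (F4) one colour $d$ fills products $I_1\times\dots\times I_k$ with all $|I_j|$ arbitrarily large. Given $X$, take such a product with all $|I_j|\geq|X|$, and let $\alpha_j\in G$ move $X$ into the set of elements $U(n)$ with $U$ a block and $n\in I_j$. This gives the displayed condition. By compactness, some polymorphism induces $d$.
\end{proof}

Fix a trivial factor $(S,\chi)$ of $\scrD(\mA)$ and blocks $U,V\in S$ with $\chi(U)\neq\chi(V)$. An \emph{$m$-box} in $U\times V$ is a product $X\times Y\subseteq U\times V$ with $|X|=\min(m,|U|)$ and $|Y|=\min(m,|V|)$. Boxes in $V\times U$ are defined in the same way.

\begin{lem}\label{lem:opposite}
There is an $m$ with the following property. If a binary polymorphism maps some $m$-box in $U\times V$ into a block $W$, and some $m$-box in $V\times U$ into a block $W'$, then $W,W'\in S$ and $\chi(W)\neq\chi(W')$.
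\end{lem}
\begin{proof}
Otherwise, one pair $(W,W')$ violating the conclusion occurs for arbitrarily large $m$. Suppose that $g$ maps the $m$-box $X\times Y$ into $W$ and the $m$-box $Y'\times X'$ into $W'$, and let $Z\subseteq A$ have at most $m$ elements. Since $U\neq V$, some $\alpha\in G$ moves $Z\cap U$ into $X$ and $Z\cap V$ into $Y'$. Likewise, some $\beta\in G$ moves $Z\cap V$ into $Y$ and $Z\cap U$ into $X'$. On arguments from $Z$, the polymorphism $g(\alpha x,\beta y)$ then maps $U\times V$ into $W$ and $V\times U$ into $W'$. By compactness, some polymorphism does so on all arguments. A behaviour $d$ of this polymorphism satisfies $d(U,V)=W$ and $d(V,U)=W'$. As $(S,\chi)$ is a trivial factor, we obtain $W,W'\in S$ and $\chi(W)\neq\chi(W')$, a contradiction.
\end{proof}

Fix such an $m$. By (F4), every binary polymorphism $g$ admits blocks $W$ and $W'$ as in the lemma. We define its \emph{label} by
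\begin{equation}\label{eq:label}
\lambda(g):=\chi(W)=1-\chi(W').
\end{equation}
The middle term does not depend on the box chosen in $V\times U$, and the right-hand term does not depend on the box chosen in $U\times V$. So the label is well defined, and it can be computed from either box alone.

\begin{lem}\label{lem:composition}
For every $k$-ary $f\in\Pol(\mA)$ there is an index $\ell$ such that $\lambda(f(g_1,\dots,g_k))=\lambda(g_\ell)$ for all binary polymorphisms $g_1,\dots,g_k$.
\end{lem}
\begin{proof}
Let $d$ be a behaviour of $f$, and let $\ell$ be the index that the trivial factor gives for $d$. Put $h=f(g_1,\dots,g_k)$. By (F4), there are $m$-boxes $E\subseteq U\times V$ and $E'\subseteq V\times U$ such that each of $h,g_1,\dots,g_k$ maps each of $E,E'$ into a single block. Say $g_j(E)\subseteq W_j$ and $g_j(E')\subseteq W_j'$. By Lemma~\ref{lem:opposite}, these blocks lie in $S$, and $W_j\neq W_j'$.

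Take $\alpha_1,\dots,\alpha_k$ from Lemma~\ref{lem:behaviour} for $X=\bigcup_j g_j(E')$. Let $\beta_j\in G$ agree with $\alpha_j$ on $W_j'$ and with the identity elsewhere, in particular on $W_j$. Then the polymorphism
\[h'=f(\beta_1g_1,\dots,\beta_kg_k)\]
agrees with $h$ on $E$, and maps $E'$ into $d(W_1',\dots,W_k')$. By~\eqref{eq:label},
\[\lambda(h)=\lambda(h')=1-\chi\big(d(W_1',\dots,W_k')\big)=1-\chi(W_\ell')=\lambda(g_\ell).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By (F4), there is a finite $K\subseteq U\times V$ such that every binary polymorphism maps some $m$-box inside $K$ into a single block. So $\lambda(g)$ depends only on $g|_K$, and we may regard $\lambda$ as a map on
\[Q=\{g|_K\mid g\in\Pol(\mA)\text{ binary}\}\subseteq A^K.\]
This map is onto $\{0,1\}$, since the two projections have the labels $\chi(U)$ and $\chi(V)$. The clone $\Pol(\mA)$ acts componentwise on $Q$. By Lemma~\ref{lem:composition}, this action descends along $\lambda$ to an action on $\{0,1\}$ by projections, that is, to a clone homomorphism $\Pol(\mA)\to\Projs$. The image of $f$ can be computed by applying $f$ to the restrictions to $K$ of the two projections. This involves only finitely many values of $f$, so the homomorphism is continuous.

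Lemma~\ref{lem:composition} also shows that $\Pol(\mA)$ preserves the $3|K|$-ary relation
\[\{(q_1,q_2,q_3)\in Q^3\mid\lambda(q_1)+\lambda(q_2)+\lambda(q_3)=1\}.\]
By (F1), this relation has a pp-definition. Replacing each Boolean variable by $|K|$ variables, and each clause by a copy of this definition, reduces 1-in-3-SAT to $\Csp(\mA)$.
\end{proof}

\section{Reducts of Unary Structures}\label{sect:unary}

It remains to pass from arbitrary reducts of unary structures to tame ones.

\begin{lem}\label{lem:tame}
The model-complete core $\mB$ of a reduct $\mA$ of a unary structure has a tame expansion by constants.
\end{lem}
\begin{proof}
A composite of homomorphisms $\mB\to\mA\to\mB$ is an endomorphism of $\mB$, and hence an embedding. So the first map is an embedding, and we may assume that $\mB$ is an induced substructure of $\mA$.

For $a,b\in B$, write $a\sim b$ if $a=b$ or the transposition $(a\;b)$ is an automorphism of $\mB$. This is an equivalence relation, because $(a\;c)=(a\;b)(b\;c)(a\;b)$ for distinct $a,b,c$. It is preserved by $\Aut(\mB)$, because $\alpha(a\;b)\alpha^{-1}=(\alpha a\;\,\alpha b)$. It has finitely many classes, because elements of $B$ that satisfy the same predicates of the unary structure are equivalent.

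Choose a finite set $C\subseteq B$ that contains all finite classes and meets every infinite class, and expand $\mB$ by the elements of $C$. As blocks, take the singletons of $C$ and the infinite classes with $C$ removed. An injection that respects these blocks agrees on each finite set with a product of transpositions inside blocks, so it is an endomorphism of the expansion. Conversely, an endomorphism of the expansion agrees on each finite set with an automorphism of $\mB$ that fixes $C$ pointwise. Such an automorphism preserves every class, since every class meets $C$. So the endomorphism is injective and respects the blocks.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:algebra} and~\ref{thm:main}]
Let $\mC$ be a tame expansion of $\mB$ by constants. If (1) holds, then $\mC$ satisfies $(*)$, by Theorem~\ref{thm:hard} applied to the expansions of $\mC$. If $\mC$ satisfies $(*)$, then Corollary~\ref{cor:pseudo} gives (2) and (3), with operations that are canonical polymorphisms of $\mC$.

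That each of (2) and (3) implies (1) is a standard observation (see~\cite{BP}), which we repeat. Let $f,e_1,e_2$ satisfy the identity in question, and let $\bar c$ be given. Since $x\mapsto f(x,\dots,x)$ is an endomorphism, some $\alpha\in\Aut(\mB)$ sends $f(\bar c,\dots,\bar c)$ back to $\bar c$. Replace $f$ by $\alpha f$ and $e_i$ by $e_i\alpha^{-1}$. Now $f\in\Pol(\mB,\bar c)$, and the identity gives $e_1(\bar c)=e_2(\bar c)$. After composing $e_1$ and $e_2$ with a common automorphism, they fix $\bar c$ as well. A clone homomorphism $\Pol(\mB,\bar c)\to\Projs$ would send $e_1$ and $e_2$ to the identity map, and hence $f$ to a cyclic or Siggers projection, which does not exist. This proves Theorem~\ref{thm:algebra}, and shows that its three conditions hold exactly when $\mC$ satisfies $(*)$.

Now let the signature be finite. By (F3), $\Csp(\mA)$ is polynomial-time equivalent to $\Csp(\mC,\bar c)$ for every $\bar c$. In particular, it is in NP by Proposition~\ref{prop:reduction}. If $\mB$ has a pseudo-Siggers polymorphism, then $\mC$ satisfies $(*)$, and $\Csp(\mA)$ is in P by Theorem~\ref{thm:canonical} and Proposition~\ref{prop:reduction}. Otherwise some $\scrD(\mC,\bar c)$ has a trivial factor, and $\Csp(\mA)$ is NP-complete by Theorem~\ref{thm:hard}.
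\end{proof}

\section{Future Work}

The proof of Theorem~\ref{thm:canonical} relies on the fact that the cyclic identity merely permutes arguments. The weak near-unanimity identities, which govern bounded width, also identify arguments. It would be interesting to know whether a variant of the smallest-kernel argument lifts these identities too, and so shortens the characterisation of bounded width for reducts of unary structures in~\cite{MNPW}. Another question is how much of the proof carries over to the finite covers of unary structures studied in~\cite{BB-growth}, where orbits are no longer determined by blocks and equalities alone.

\begin{thebibliography}{99}

\bibitem{Cyclic}
L.~Barto and M.~Kozik.
Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem.
\emph{Logical Methods in Computer Science}, 8(1:07), 2012.

\bibitem{BP}
L.~Barto and M.~Pinsker.
The algebraic dichotomy conjecture for infinite domain constraint satisfaction problems.
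In \emph{Proceedings of LICS}, pages 615--622, 2016.

\bibitem{Cores}
M.~Bodirsky.
Cores of countably categorical structures.
\emph{Logical Methods in Computer Science}, 3(1), 2007.

\bibitem{Book}
M.~Bodirsky.
\emph{Complexity of Infinite-Domain Constraint Satisfaction}.
Lecture Notes in Logic. Cambridge University Press, 2021.

\bibitem{BB-growth}
M.~Bodirsky and B.~Bodor.
Structures with small orbit growth.
arXiv:1810.05657.

\bibitem{BB-UIP}
M.~Bodirsky and B.~Bodor.
A complexity dichotomy in spatial reasoning via Ramsey theory.
arXiv:2008.10261.

\bibitem{BK}
M.~Bodirsky and J.~K\'ara.
The complexity of equality constraint languages.
\emph{Theory of Computing Systems}, 43(2):136--158, 2008.

\bibitem{BM}
M.~Bodirsky and A.~Mottet.
A dichotomy for first-order reducts of unary structures.
\emph{Logical Methods in Computer Science}, 14(2:13), 2018. arXiv:1601.04520.

\bibitem{BN}
M.~Bodirsky and J.~Ne\v{s}et\v{r}il.
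Constraint satisfaction with countable homogeneous templates.
\emph{Journal of Logic and Computation}, 16(3):359--373, 2006.

\bibitem{BPP}
M.~Bodirsky, M.~Pinsker, and A.~Pongr\'acz.
Projective clone homomorphisms.
arXiv:1409.4601.

\bibitem{BPT}
M.~Bodirsky, M.~Pinsker, and T.~Tsankov.
Decidability of definability.
\emph{Journal of Symbolic Logic}, 78(4):1036--1054, 2013.

\bibitem{Bulatov}
A.~A. Bulatov.
A dichotomy theorem for nonuniform CSPs.
In \emph{Proceedings of FOCS}, 2017. arXiv:1703.03021.

\bibitem{BJ}
A.~A. Bulatov and P.~Jeavons.
Algebraic structures in combinatorial problems.
Technical report MATH-AL-4-2001, Technische Universit\"at Dresden, 2001.

\bibitem{GRS}
R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer.
\emph{Ramsey Theory}. Second edition, Wiley, 1990.

\bibitem{Hodges}
W.~Hodges.
\emph{A Shorter Model Theory}.
Cambridge University Press, 1997.

\bibitem{MNPW}
A.~Mottet, T.~Nagy, M.~Pinsker, and M.~Wrona.
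Collapsing the bounded width hierarchy for infinite-domain CSPs: when symmetries are enough.
arXiv:2102.07531.

\bibitem{MP}
A.~Mottet and M.~Pinsker.
Smooth approximations and CSPs over finitely bounded homogeneous structures.
In \emph{Proceedings of LICS}, 2022. arXiv:2011.03978.

\bibitem{Schaefer}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proceedings of STOC}, pages 216--226, 1978.

\bibitem{Siggers}
M.~H. Siggers.
A strong Mal'cev condition for locally finite varieties omitting the unary type.
\emph{Algebra Universalis}, 64:15--20, 2010.

\bibitem{Zhuk}
D.~Zhuk.
A proof of CSP dichotomy conjecture.
In \emph{Proceedings of FOCS}, 2017. arXiv:1704.01914.

\end{thebibliography}

\end{document}
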